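\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tod}{\xrightarrow{\ d\ }}
\newcommand{\DD}{\Delta^{(2)}}
\newcommand{\eps}{\varepsilon}

\title{Estimation of parameters of a fractional SDE with polynomial drift:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the strong consistency and asymptotic
normality of the Hurst index and volatility estimators of Kubilius, Skorniakov and
Melichov. It needs no $p$-variation calculus, no uniqueness theorem and no explicit
solution of the equation.

\medskip\noindent
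\emph{Keywords}: fractional Brownian motion, Hurst index, volatility, quadratic
variation, Saks--Henstock lemma
\end{abstract}

\section{Introduction}

The fractional Black--Scholes, Verhulst and Landau--Ginzburg models are instances of
the stochastic differential equation (SDE)
\begin{equation}\label{e:sde}
X_t=\xi+\int_0^t\big(aX_s^m+bX_s\big)\,ds+c\int_0^tX_s\,dB^H_s,\qquad t\in[0,T].
\end{equation}
Here $m\ge2$ is an integer and $B^H$ is a fractional Brownian motion (fBm) of index
$H\in(1/2,1)$. By a solution we mean a continuous process such that, almost surely,
the last integral exists in the Riemann--Stieltjes sense and \eqref{e:sde} holds for
all $t$. Kubilius, Skorniakov and Melichov \cite{KSM} estimated $H$ and $c$ from the
relative second order increments of one path, and showed that their estimators are
strongly consistent and asymptotically normal.

Their proof has four stages. Uniqueness among paths of bounded $p$-variation is derived
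from the Love--Young and Gronwall inequalities. An explicit solution (see also Dung
\cite{Dung}) is verified by the chain and substitution rules for such paths. The
factors of this solution are expanded to compare the increments of $X$ with those of
$B^H$. Finally, limit theorems for Gaussian quadratic variations are quoted from
\cite{IL,BCIJ,Begyn}.

Linear equations had been studied before by Berzin and Le\'on \cite{BL}. The closest
later work is that of Kubilius and Skorniakov \cite{KS}. For a Lipschitz drift they
compare the increments directly by the Love--Young inequality, and they assume that
the diffusion coefficient stays away from zero along the path. For the Verhulst
equation they take both facts from the explicit solution in \cite{KSM}. Kubilius and
Melichov \cite{KM} treat the Gompertz equation, again with an explicit solution and
$p$-variation estimates. Further equations with a unique positive solution are
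covered in \cite{K-lip}.

The present proof does not solve the equation. Once a solution is given, \eqref{e:sde}
can be read as the linear equation $dX=X\,dY$, where $Y$ is $cB^H$ plus a $C^1$
function that depends on $X$. However irregular the continuous path $X$ might be, $Y$
is H\"older of order greater than $1/2$. The definition of the integral and one
telescoping sum then give $X=\xi e^Y$. This yields the positivity and the regularity of
$X$ at once, and it reduces the comparison of increments to
\[
e^u+e^v-2=u+v+O(u^2+v^2).
\]
Thus the first two stages disappear, along with the theory of $p$-variation behind
them, and the third takes a few lines. The fourth is proved here rather than quoted:
a single moment generating function gives both the strong law and the central limit
theorem.

The individual tools are known. Lemma~\ref{l:SH} is the classical Saks--Henstock lemma
(see \cite{MST}). Proposition~\ref{p:exp} is the integrating factor argument carried
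out on a grid; its conclusion is standard for solutions of bounded $p$-variation,
$p<2$. Exponentials of increments are expanded in \cite{KSM} and \cite[Lemma~8]{KM},
and centring at the middle point occurs in \cite[Lemma~6.2]{KS}. Our Gaussian argument
is the usual one by diagonalization and row sums, as in Viitasaari \cite{V} and
Kubilius \cite{K-orey}; the latter computes the same generating function.

Section~\ref{s:main} states the theorems. Section~\ref{s:prel} proves what we need
about Riemann--Stieltjes sums and fBm. The exponential form of the solution is obtained
in Section~\ref{s:sol}, and the theorems are deduced in Section~\ref{s:proofs}.
Simulations of the estimators can be found in \cite{KSM}.

\section{Main results}\label{s:main}

For an integer $n>T$ let $h=T/n$ and $t_k=kh$. Put
\[
\DD_{n,k}X=X_{t_k+h}-2X_{t_k}+X_{t_k-h},\qquad
S_n=\frac1n\sum_{k=1}^{n-1}\bigg(\frac{\DD_{n,k}X}{X_{t_k}}\bigg)^2,\qquad
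\varphi_n(x)=h^{2x}(4-2^{2x}).
\]
The function $\varphi_n$ is a decreasing bijection of $(0,1)$ onto $(0,3)$. The limit
variances are built from the sequences
\begin{gather*}
r(l)=-\frac{|l-2|^{2H}-4|l-1|^{2H}+6|l|^{2H}-4|l+1|^{2H}+|l+2|^{2H}}{2(4-2^{2H})},\\
q(l)=2^{-H}\big(r(l-1)+2r(l)+r(l+1)\big),\qquad l\in\mathbb Z,
\end{gather*}
as follows:
\begin{equation}\label{e:var}
\sigma^2=2\sum_{l\in\mathbb Z}r(l)^2,\qquad
\sigma_{1,2}=\sum_{l\in\mathbb Z}q(l)^2,\qquad
\sigma_*^2=\tfrac32\sigma^2-2\sigma_{1,2}.
\end{equation}

For random quantities, $O$ and $o$ are understood almost surely. The implied constants
may depend on the path, but not on $n$ or $k$. The proofs show that, almost surely,
each estimator below is defined for all large $n$. Where it is undefined it may be
given any value.

The next three statements are Theorems 1--3 of \cite{KSM}. In the first, $c$ is known.

\begin{thm}\label{t:1}
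Let $1/2<H<1$, and let $X$ solve \eqref{e:sde} with $\xi>0$ and $c\ne0$. The estimator
$\widehat H^{(1)}_n=\varphi_n^{-1}(S_n/c^2)$ satisfies
\[
\widehat H^{(1)}_n\to H\quad\text{a.s.},\qquad
2\sqrt n\,\ln\frac nT\,\big(\widehat H^{(1)}_n-H\big)\tod\mathcal N(0,\sigma^2).
\]
\end{thm}

Comparing two sample sizes eliminates $c$.

\begin{thm}\label{t:2}
In the setting of Theorem~\ref{t:1}, the estimator
$\widehat H^{(2)}_n=\frac12-\frac1{2\ln2}\ln\frac{2S_{2n}}{S_n}$ satisfies
\[
\widehat H^{(2)}_n\to H\quad\text{a.s.},\qquad
2\ln2\,\sqrt n\,\big(\widehat H^{(2)}_n-H\big)\tod\mathcal N(0,\sigma_*^2).
\]
\end{thm}

In turn, a sufficiently accurate estimator of $H$ produces an estimator of $c^2$.

\begin{thm}\label{t:3}
Let $1/2<H<1$, let $X$ solve \eqref{e:sde} with $\xi>0$, and put
$\widehat c^{\,2}_n=S_n/\varphi_n(\widehat H^{(3)}_n)$ for some estimator
$\widehat H^{(3)}_n$. If $\widehat H^{(3)}_n-H=o(1/\ln n)$, then
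$\widehat c^{\,2}_n\to c^2$ a.s. If $\widehat H^{(3)}_n-H=o\big(1/(\sqrt n\ln n)\big)$,
then
\[
\sqrt n\,\big(\widehat c^{\,2}_n-c^2\big)\tod\mathcal N(0,c^4\sigma^2).
\]
\end{thm}

The condition $a\le0$ of \cite{KSM} is not used in the proofs. It guarantees that a
solution exists on $[0,T]$; see the remark in Section~\ref{s:sol}.

\section{Preliminaries}\label{s:prel}

\subsection{Riemann--Stieltjes sums}

The integral $\int_0^tx\,dy$ is the limit of the Riemann--Stieltjes sums as the mesh
tends to zero. If it exists, it exists over every subinterval and is additive.

\begin{lem}[Saks--Henstock]\label{l:SH}
Suppose that $\int_0^tx\,dy$ exists. For $s_k=kt/N$ put
\[
d_k=y_{s_k}-y_{s_{k-1}},\qquad \eps_k=\int_{s_{k-1}}^{s_k}x\,dy-x_{s_{k-1}}d_k .
\]
Then $\sum_{k=1}^N|\eps_k|\to0$ as $N\to\infty$.
\end{lem}

\begin{proof}
Given $\eta>0$, let $N$ be so large that all left-point sums of mesh at most $t/N$ are
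within $\eta$ of the integral. Keep the cells with $\eps_k>0$ and subdivide the others
more and more finely. The integral minus the resulting sum tends to
$\sum_{\eps_k>0}\eps_k$, which is therefore at most $\eta$. In the same way
$\sum_{\eps_k<0}|\eps_k|\le\eta$.
\end{proof}

\subsection{Facts about fBm}\label{s:fbm}

The process $B^H$ is continuous, centred and Gaussian, with $B^H_0=0$ and
$\E(B^H_t-B^H_s)^2=|t-s|^{2H}$.

\medskip\noindent\textbf{\emph{Regularity.}} By Kolmogorov's criterion, almost every
path of $B^H$ is H\"older on $[0,T]$ of each order less than $H$. Since $H>1/2$, we
can fix $\gamma$ with
\begin{equation}\label{e:gamma}
1/2<\gamma<H,\qquad 3\gamma-2H>1/2 .
\end{equation}

\medskip\noindent\textbf{\emph{Limit results.}} These all come from one lemma.

\begin{lem}\label{l:Q}
Let $Z_n$ be a standard normal vector of dimension at most $2n$, and let $Q_n$ be a
quadratic form with $|Q_n(z)|\le C|z|^2$, where $C$ does not depend on $n$. Let $W_n$
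have the law of $n^{-1/2}\big(Q_n(Z_n)-\E Q_n(Z_n)\big)$. If $\Var W_n\to s^2$, then
$W_n\tod\mathcal N(0,s^2)$ and $W_n=O(\ln n)$ a.s.
\end{lem}

\begin{proof}
Diagonalizing $Q_n$ shows that $W_n$ has the law of
$n^{-1/2}\sum_j\lambda_j(\zeta_j^2-1)$, with at most $2n$ independent standard normal
$\zeta_j$ and $|\lambda_j|\le C$. In particular $\Var W_n=\frac2n\sum_j\lambda_j^2$.
For $|u|\le1/4$,
\[
\ln\E e^{u(\zeta_j^2-1)}=-u-\tfrac12\ln(1-2u)=u^2+O(|u|^3).
\]
Hence, for each fixed real $\tau$ and large $n$,
\[
\ln\E e^{\tau W_n}=\tfrac12\tau^2\Var W_n+O(n^{-1/2})\to\tfrac12\tau^2s^2 .
\]
Pointwise convergence of moment generating functions to that of $\mathcal N(0,s^2)$
implies convergence in law \cite{Curtiss}. Markov's inequality with $\tau=\pm1$ gives
$\mathbf P(|W_n|>2\ln n)=O(n^{-2})$, and the Borel--Cantelli lemma gives the second
claim.
\end{proof}

Define a vector $G_n\in\mathbb R^{n-1}$ and a number $V_n$ by
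\[
G_{n,k}=\varphi_n(H)^{-1/2}\DD_{n,k}B^H,\qquad V_n=|G_n|^2/n .
\]
From $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$, the covariance matrix of $G_n$ is
$\Sigma_n=(r(j-k))_{j,k}$, and $r(0)=1$. A fourth difference with unit step is a value
of the fourth derivative, so $r(l)=O(|l|^{2H-4})$ and $K=\sum_l|r(l)|<\infty$. The
eigenvalues of $\Sigma_n$ are bounded by its largest absolute row sum, hence by $K$.
Now $nV_n$ has the law of $Z^\top\Sigma_nZ$ with $Z$ standard normal,
$\E V_n=1-1/n$, and
\[
n\Var V_n=\frac2n\operatorname{tr}\Sigma_n^2
=2\sum_{|l|<n}\frac{n-1-|l|}{n}\,r(l)^2\to\sigma^2 .
\]
Lemma~\ref{l:Q} therefore yields
\begin{equation}\label{e:V}
V_n-1=O(n^{-1/2}\ln n)\quad\text{a.s.},\qquad
\sqrt n\,(V_n-1)\tod\mathcal N(0,\sigma^2).
\end{equation}

\section{Exponential form of the solution}\label{s:sol}

\subsection{A non-random linear equation}

\begin{prop}\label{p:exp}
Let $y$ be H\"older of order $\gamma>1/2$ on $[0,T]$, with $y_0=0$. If $x$ is
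continuous and $x_t=x_0+\int_0^tx\,dy$ for all $t\in[0,T]$, then $x_t=x_0e^{y_t}$.
\end{prop}

\begin{proof}
Fix $t>0$ and use the notation of Lemma~\ref{l:SH}. Since $x$ and $y$ are bounded,
\[
x_{s_k}=x_{s_{k-1}}(1+d_k)+\eps_k=x_{s_{k-1}}e^{d_k}+\eps_k+O(d_k^2)
\]
uniformly in $k$ and $N$. Multiply by $e^{-y_{s_k}}$ and sum over $k$. The sum
telescopes to
\[
x_te^{-y_t}-x_0=O\Big(\sum_k|\eps_k|+\sum_kd_k^2\Big).
\]
As $N\to\infty$, the first sum tends to zero by Lemma~\ref{l:SH}, and the second is
$O(N^{1-2\gamma})$.
\end{proof}

\subsection{Application to the SDE}

Let $X$ be a solution of \eqref{e:sde} with $\xi>0$, and put
\[
f(x)=ax^{m-1}+b,\qquad Y_t=cB^H_t+\int_0^tf(X_s)\,ds .
\]
The last term is $C^1$ in $t$ because $X$ is continuous. So $Y$ is $\gamma$-H\"older,
and \eqref{e:sde} reads $X_t=\xi+\int_0^tX\,dY$. By Proposition~\ref{p:exp}, almost
surely,
\begin{equation}\label{e:exp}
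X_t=\xi e^{Y_t},\qquad t\in[0,T].
\end{equation}
In particular $X$ is positive, and $X$ and $f(X)$ are $\gamma$-H\"older.

\begin{rem}
Existence and uniqueness are not needed below, but they follow as well. Let $a\le0$,
$c\ne0$ and $z_t=e^{bt+cB^H_t}$. Identity \eqref{e:exp} says that $U=X/z$ solves
$U'=az^{m-1}U^m$ with $U_0=\xi$. This is equivalent to the formula of \cite{KSM},
\[
X_t=z_t\Big(\xi^{1-m}+(1-m)a\int_0^tz_s^{m-1}\,ds\Big)^{1/(1-m)} .
\]
Conversely, this process satisfies \eqref{e:exp}, so
$X_t-X_s=X_\tau(Y_t-Y_s)+O(|t-s|^{2\gamma})$ uniformly in $s\le\tau\le t$. Summing over
partitions gives \eqref{e:sde}.
\end{rem}

\section{Proofs of the main theorems}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:1}}

We first pass from $X$ to $B^H$.

\begin{lem}\label{l:S}
If $X$ solves \eqref{e:sde} with $\xi>0$, then $S_n/\varphi_n(H)=c^2V_n+o(n^{-1/2})$.
\end{lem}

\begin{proof}
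The increments $u=Y_{t_k+h}-Y_{t_k}$ and $v=Y_{t_k-h}-Y_{t_k}$ are $O(h^\gamma)$. By
\eqref{e:exp},
\begin{align*}
\frac{\DD_{n,k}X}{X_{t_k}}&=e^u+e^v-2=u+v+O(h^{2\gamma})\\
&=c\,\DD_{n,k}B^H+\int_{t_k-h}^{t_k}\big(f(X_{s+h})-f(X_s)\big)\,ds+O(h^{2\gamma}).
\end{align*}
The integral is $O(h^{1+\gamma})$, so it is absorbed in the remainder. Since
$\DD_{n,k}B^H=O(h^\gamma)$, squaring and averaging over $k$ gives
$S_n=c^2\varphi_n(H)V_n+O(h^{3\gamma})$. Divide by $\varphi_n(H)=h^{2H}(4-2^{2H})$ and
use \eqref{e:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
By Lemma~\ref{l:S} and \eqref{e:V}, $S_n/c^2\sim\varphi_n(H)\to0$. Thus
$S_n/c^2\in(0,3)$ and $\widehat H^{(1)}_n$ is defined for large $n$. The same two facts
and $\ln(1+w)=w+O(w^2)$ give
\begin{equation}\label{e:L}
L_n:=\ln\frac{S_n}{c^2\varphi_n(H)}=V_n-1+o(n^{-1/2}).
\end{equation}
For $x\in(0,1)$, the mean value theorem provides $\theta$ between $x$ and $H$ with
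\begin{equation}\label{e:mvt}
\ln\frac{\varphi_n(H)}{\varphi_n(x)}=\Big(2\ln\frac nT+\psi(\theta)\Big)(x-H),\qquad
\psi(\theta)=\frac{4^\theta\ln4}{4-4^\theta}>0 .
\end{equation}
At $x=\widehat H^{(1)}_n$ the left side equals $-L_n$. Because $\psi>0$,
\[
\big|\widehat H^{(1)}_n-H\big|\le\frac{|L_n|}{2\ln(n/T)}\to0\quad\text{a.s.}
\]
It follows that $\psi(\theta)\to\psi(H)$, and \eqref{e:mvt} becomes
\[
2\sqrt n\,\ln\frac nT\,\big(\widehat H^{(1)}_n-H\big)=-(1+o(1))\sqrt n\,L_n .
\]
By \eqref{e:L}, \eqref{e:V} and Slutsky's theorem, this converges in law to
$\mathcal N(0,\sigma^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

Since $\varphi_{2n}(H)=2^{-2H}\varphi_n(H)$, relation \eqref{e:L} gives
\[
2\ln2\,\big(\widehat H^{(2)}_n-H\big)=L_n-L_{2n}=V_n-V_{2n}+o(n^{-1/2}).
\]
Consistency follows from \eqref{e:V}. For normality we use the identity
\begin{equation}\label{e:two}
G_{n,k}=2^{-H}\big(G_{2n,2k-1}+2G_{2n,2k}+G_{2n,2k+1}\big),
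\end{equation}
which implies $|G_n|\le4|G_{2n}|$. The vector $G_{2n}$ has the law of
$\Sigma_{2n}^{1/2}Z$ with $Z$ standard normal in $\mathbb R^{2n-1}$. Hence
$n(V_n-V_{2n})=|G_n|^2-\frac12|G_{2n}|^2$ has the law of a quadratic form in $Z$ of
modulus at most $16K|Z|^2$. Its mean is $-1/2$.

By \eqref{e:two}, $\E G_{n,k}G_{2n,j}=q(j-2k)$. Centred jointly normal variables
satisfy $\Cov(\zeta^2,\eta^2)=2(\E\zeta\eta)^2$, so
\[
n\Cov(V_n,V_{2n})=\frac1n\sum_{k=1}^{n-1}\sum_{j=1}^{2n-1}q(j-2k)^2\to\sigma_{1,2}.
\]
The limit holds by dominated convergence, since each value $l=j-2k$ occurs at most $n$
times and at least $n-1-|l|$ times. Therefore
\[
n\Var(V_n-V_{2n})\to\sigma^2+\tfrac12\sigma^2-2\sigma_{1,2}=\sigma_*^2 .
\]
Lemma~\ref{l:Q} gives $\sqrt n\,(V_n-V_{2n})\tod\mathcal N(0,\sigma_*^2)$, as required.
\qed

\begin{rem}
We compare \eqref{e:var} with the constants of \cite[Section~3.2]{KSM}. In the notation
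used there, $c_2=4r(1)^2$ and $c_1\rho_{2-2H}(l)\rho_{2-2H}(l')=4r(l)r(l')$. So the two
definitions of $\sigma^2$ agree, and
\[
\sigma_1^2=2\sum_{l\in\mathbb Z}r(l)r(l-2),\qquad
\sigma_2^2=2\sum_{l\in\mathbb Z}r(l)r(l-1).
\]
For the last equality, the symbol $\sqrt{c_2}$ in \cite{KSM} has to be read as the
signed quantity $2r(1)=(2^{2H+2}-7-3^{2H})/(4-2^{2H})$, which is negative. Expanding
$q(l)^2$ then gives the expression
$\sigma_{1,2}=2^{-2H}(3\sigma^2+\sigma_1^2+4\sigma_2^2)$ of \cite{KSM}. The form
\eqref{e:var} is the one used in \cite{KM,K-orey}.
\end{rem}

\subsection{Proof of Theorem \ref{t:3}}

Put $\delta_n=|\widehat H^{(3)}_n-H|\ln n$, which tends to zero under either
hypothesis. Lemma~\ref{l:S} and \eqref{e:mvt} with $x=\widehat H^{(3)}_n$ give
\[
\widehat c^{\,2}_n
=\frac{S_n}{\varphi_n(H)}\cdot\frac{\varphi_n(H)}{\varphi_n(\widehat H^{(3)}_n)}
=\big(c^2V_n+o(n^{-1/2})\big)e^{O(\delta_n)}
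=c^2V_n+o(n^{-1/2})+O(\delta_n).
\]
By \eqref{e:V} this tends to $c^2$ a.s. Under the second hypothesis
$\delta_n=o(n^{-1/2})$, so
$\sqrt n\,(\widehat c^{\,2}_n-c^2)=c^2\sqrt n\,(V_n-1)+o(1)\tod
\mathcal N(0,c^4\sigma^2)$.
\qed

\end{document}
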